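# The limits of wavelet DPP minibatches: Monte Carlo lower bounds, rigidity of Haar, and flat wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Gupta, Bardenet and Ghosh recently attached a determinantal point process (DPP) to every bounded, compactly supported orthonormal scaling function. For the Haar function, whose DPP is stratified sampling, they proved that the natural unbiased quadrature and coreset estimators have mean squared error $O(n^{-1-2s/d})$ on objectives of regularity $s\le1$. We determine how far this guarantee extends. First, it holds for no other scaling function in their class. For each of these, the quadrature error is asymptotic to $\gamma_d\|f\|_2^2/n$ for every integrand $f$, where $\gamma_d>0$ grows exponentially with the dimension. No other weight function, biased or not, improves on $1/n$ over classes of regularity $s\le d/2$. Second, we show that the obstruction is not specific to wavelets. It affects nested local spaces that reproduce affine functions, including splines, finite elements and multiwavelets. Third, we show that it can be escaped by giving up compact support: we construct smooth band-limited wavelets whose DPPs attain the optimal rate with equal weights.

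## 1 Introduction

*Determinantal point processes* (DPPs) are repulsive random configurations whose law is encoded in a kernel [11]. Their repulsion has been used to beat independent sampling in quadrature [4, 13], in stochastic gradient descent [2], and in the construction of coresets [3]. In each case the estimator is a *linear statistic*
$$\Lambda_{\mathcal S}(g)=\sum_{Y\in\mathcal S}g(Y)$$
of an $n$-point DPP $\mathcal S$. It must have both the right mean and a small variance. If $\mathcal S$ has kernel $K$, the only weighting that is unbiased for every integral $\int f$ is
$$\mathcal L_{\mathcal S}(f)=\sum_{Y\in\mathcal S}\frac{f(Y)}{K(Y,Y)}.\tag{1}$$

**Motivation and contributions.** Tran, Gupta, Bardenet and Ghosh [15] introduced DPPs built from a compactly supported scaling function $\phi$. They proved that $\operatorname{Var}[\Lambda_{\mathcal S}(f)]=O(n^{1-2s/d})$ for every such $\phi$, when $f$ has Hölder or Sobolev regularity $s\le1$. For the Haar function, $K(x,x)$ is constant. Then (1) and its coreset analogue have mean squared error (MSE) $O(n^{-1-2s/d})$, which for quadrature is the optimal rate of Bakhvalov [1].

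For other $\phi$, they add a control variate to (1), at the cost of $n$ further evaluations of $f$. Their coreset theorem is stated for Haar only. Both choices are presented as simplifications. The later spectral wavelet quadrature of Gupta, Tran and Ghosh [10] also uses evaluations outside the DPP sample. It is therefore natural to ask whether repulsion alone delivers the fast rate for smoother wavelets.

Our first contribution is a negative answer for *every non-Haar wavelet* in the class of [15]. The MSE of (1) has exactly the Monte Carlo order, however smooth $f$ is, and in high dimension it is exponentially larger than that of independent sampling. The coreset estimator has the Monte Carlo order too. We also find the best rate achievable with arbitrary weight functions. To our knowledge, the only lower bound previously available for these samplers was the general bound $n^{-1-2s/d}$.

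These results rest on the fact that only Haar makes $\sum_m\phi(x-m)^2$ constant. This function has been studied in connection with wavelet confidence bands. Giné and Nickl [9] and Giné, Güntürk and Madych [8] analyzed its maximum for spline wavelets. Bull [5] verified by computer that it has a unique maximum for Daubechies wavelets and symlets with 6 to 20 vanishing moments. Its non-uniformity is also exploited in [17]. Our argument covers all compactly supported filters at once and needs no smoothness.

Our second contribution is a *general obstruction* that assumes no translation invariance, tensor structure or refinement equation. If nested spaces have bounded local dimension and reproduce affine functions stably, their DPPs can beat the Monte Carlo rate with (1) only along a set of resolutions of density zero.

Our third contribution is an *example* in the opposite direction. A change of sign in Meyer's construction gives a smooth scaling function whose kernel has an exactly constant diagonal. The plain sample average under its DPP is unbiased and has the optimal rate.

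Section 2 fixes notation. Section 3 gives the lower bounds for wavelets, proved in Appendix A. Section 4 gives the general obstruction, proved in Appendix B. Sections 5 and 6 present the new wavelets and the consequences for coresets, proved in Appendix C. Section 7 discusses scope and open questions.

## 2 Background

**Projection DPPs.** Let $V\subset L^2([0,1]^d)$ be a real space with a bounded orthonormal basis $\Psi=(\psi_1,\dots,\psi_n)^\top$. The kernel $K(x,y)=\Psi(x)^\top\Psi(y)$ defines an $n$-point DPP $\mathcal S$. For $g\in L^2$, we have $\mathbb E[\Lambda_{\mathcal S}(g)]=\int g(x)K(x,x)\,dx$ and
$$
\begin{aligned}
\operatorname{Var}[\Lambda_{\mathcal S}(g)]&=\int g(x)^2K(x,x)\,dx-\iint g(x)g(y)K(x,y)^2\,dx\,dy\\
&=\frac12\iint (g(x)-g(y))^2K(x,y)^2\,dx\,dy .
\end{aligned}\tag{2}
$$
The same formulas hold with sums on a finite ground set. Identities between functions are understood almost everywhere.

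**Wavelet DPPs.** Call $\phi:\mathbb R\to\mathbb R$ *admissible* if it is a bounded, compactly supported orthonormal scaling function of a dyadic multiresolution analysis, with $\int\phi=1$. This is the class used in [15]. We say that $\phi$ *is Haar* if it is an integer translate of $\mathbf 1_{[0,1)}$. Put
$$k(x,y)=\sum_{m\in\mathbb Z}\phi(x-m)\phi(y-m),\qquad \kappa(x)=k(x,x),$$
and let $k_d,\kappa_d$ be the $d$-fold tensor powers. The function $\kappa$ is bounded and $1$-periodic, with mean $1$. By [15, Lemma B.2], $\kappa$ is bounded away from zero and
$$\sum_m\phi(x-m)=1.\tag{3}$$

Identify $[0,1]^d$ with the torus. For $M=2^j$ and $n=M^d$, let $\mathcal S_j$ be the DPP with the periodized kernel
$$K_j(x,y)=n\sum_{l\in\mathbb Z^d}k_d\big(Mx,M(y+l)\big).\tag{4}$$
This projection kernel of rank $n$ is the one used in the experiments of [15]. Their theorems instead keep the translates supported inside the cube. For large $j$ the two kernels agree on any fixed compact subset of $(0,1)^d$, and their ranks are asymptotically equal. Hence the results of Section 3 hold for both versions when the test functions are supported in such a set.

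**Test functions.** Fix $U=(1/4,3/4)^d$. For $s>0$, let $\mathcal B_s$ be the set of $f\in C_c^\infty(U)$ whose Hölder and Sobolev norms of order $s$ are both at most $1$. A lower bound over $\mathcal B_s$ thus applies to both scales of spaces. Standard interpolation between integer orders gives, for $g\in C_c^\infty(U)$ and $M\ge1$,
$$\|\partial^\alpha g\|_\infty\le C_\alpha M^{|\alpha|}\ \text{ for all }\alpha\quad\Longrightarrow\quad cM^{-s}g\in\mathcal B_s,\tag{5}$$
where $c>0$ depends only on $s$, $d$ and the $C_\alpha$. The worst-case error of a weight function $w\in L^2$ is
$$\mathcal R_{j,s}(w)=\sup_{f\in\mathcal B_s}\mathbb E\Big|\Lambda_{\mathcal S_j}(fw)-\int f\Big|^2 .$$

For upper bounds with $s\le1$, we use the seminorm $[f]_s=\sup_{z\ne0}|z|^{-s}\|f(\cdot+z)-f\|_2$ on the torus. Up to constants, it is dominated by each of the periodic Hölder and Sobolev seminorms of order $s$.

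## 3 Lower bounds for wavelet DPPs: the rigidity of Haar

**Proposition 3.1 (Rigidity of Haar).** *Let $\phi$ be admissible. Then $\kappa$ is constant if and only if $\phi$ is Haar.*

The cost of a non-constant diagonal is measured by
$$a=\int_0^1\frac{dx}{\kappa(x)},\qquad b=\int_0^1\!\!\int_{\mathbb R}\frac{k(x,y)^2}{\kappa(x)\kappa(y)}\,dy\,dx,\qquad \gamma_d=a^d-b^d .$$

**Theorem 3.2 (Monte Carlo rate for non-Haar wavelets).** *Let $\phi$ be admissible and not Haar. Then $a>1$ and $a>b$, and for every $f\in L^2([0,1]^d)$,*
$$\lim_{j\to\infty}n\,\mathbb E\Big|\mathcal L_{\mathcal S_j}(f)-\int f\Big|^2=\gamma_d\int f^2,\qquad \gamma_d\ge(a-b)\,a^{d-1}>0 .$$

For independent uniform points, the corresponding limit is $\int f^2-(\int f)^2$. So once $d$ is large enough, depending only on $\phi$, the wavelet DPP is asymptotically worse than independent sampling on every nonzero integrand.

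This does not contradict the variance bound of [15]. The statistic $\Lambda_{\mathcal S_j}(f)/n$ does have small variance, but its mean is $\int f(x)\kappa_d(Mx)\,dx$. Correcting the mean replaces $f$ by $f/\kappa_d(M\,\cdot)$, which oscillates at the scale of the kernel. For the Daubechies-2 function, for instance, $\kappa(0)=2$ and $\kappa(1/2)=7/8$.

Nor does it contradict the fast rate of the adjusted estimator in [15, Theorem 5.1]. That proof bounds the variance by $\int r(x)^2/K(x,x)\,dx$, where $r$ is the residual left by the control variate. The same bound holds for independent points with density $K(x,x)/n$, so it makes no use of repulsion.

One might hope to accept a little bias in exchange for a smaller variance. The next result gives the best possible outcome of that exchange.

**Theorem 3.3 (Optimal reweighting).** *Let $\phi$ be admissible and not Haar, and let $0<s\le1+d/2$. Then, as $j\to\infty$,*
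$$\inf_{w\in L^2}\mathcal R_{j,s}(w)\asymp\min\{n^{-1},\,n^{-2s/d}\}.$$

The weights may have either sign and may depend on $j$ and $s$. When $d\ge2$, no weights beat the Monte Carlo rate on any class with $s\le1$. The rate $n^{-1-2/d}$, which Haar attains with one derivative, requires $1+d/2$ derivatives for every other admissible wavelet.

## 4 A general obstruction: nested local spaces

A natural response would be to try another multiresolution scheme. Let $V_j\subset L^2([0,1]^d)$, $j\ge j_0\ge2$, be any real finite-dimensional spaces. Write $n_j$, $K_j$ and $\mathcal S_j$ for their dimensions, kernels and DPPs. Assume that there is $A\ge1$ such that, for every $j$ and every open dyadic cube $Q\subset U$ of side $2^{-j}$:

- **(H1) Nesting.** $V_j\subset V_{j+1}$.
- **(H2) Locality.** The restrictions to $Q$ of the functions in $V_j$ form a space of dimension at most $A$. Also, $K_j(x,x)\le A2^{dj}$ on $[0,1]^d$.
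- **(H3) Affine reproduction.** Every affine function bounded by $1$ on $Q$ agrees on $Q$ with some $v\in V_j$ such that $\|v\|_2^2\le A2^{-dj}$.

Apply (H3) to the constant $1$ and use $v(x)^2\le K_j(x,x)\|v\|_2^2$. This gives $K_j(x,x)\ge A^{-1}2^{dj}$ on $U$, so that $n_j\asymp2^{dj}$.

The hypotheses hold for compactly supported orthonormal wavelets and multiwavelets with bounded generators and two vanishing moments, whether separable or not. They also hold for splines and Lagrange finite elements of fixed degree at least one, under uniform dyadic refinement. In each case, (H2) follows from the existence of a stable local basis. For (H3), expand the affine function in that basis and keep the terms whose supports meet $Q$.

**Theorem 4.1 (Monte Carlo rate for nested local spaces).** *Assume (H1)–(H3), and let $\delta\in(0,1)$. In each of the following cases there is $c>0$ such that the stated bound holds for all $j$ outside a set of upper density at most $\delta$.*

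*(i) If $f\not\equiv0$ is continuous and supported in $U$, then*
$$\mathbb E\Big|\mathcal L_{\mathcal S_j}(f)-\int f\Big|^2\ge \frac{c}{n_j}.$$

*(ii) If $s>0$ and the weights satisfy $A^{-1}\le2^{dj}w_j\le A$ on $U$, then*
$$\mathcal R_{j,s}(w_j)\ge c\min\{n_j^{-1},\,n_j^{-2s/d}\}.$$

In particular, the MSE in (i) can be $o(1/n_j)$ only along a set of levels of density zero. Since $A$ may be enlarged, (ii) covers all weights comparable to $1/n_j$.

The idea of the proof is that a fast estimator produces functions in $V_j$ whose squares sum approximately to $1$. Nesting and bounded local dimension force the exact version of such an identity to extend from a small cube to a much larger one. By (H3), the sum of squares dominates a quadratic that is of order one on the small cube. That quadratic is very large on the larger cube, which is a contradiction.

**Remark 4.1.** Haar shows that (H3) cannot be dropped. Neither can (H1). On $[-1,1]$ with normalized Lebesgue measure, consider
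$$1,\qquad\sqrt3\,t,\qquad\sqrt{3(1-t^2)}\cos\theta(t),\qquad\sqrt{3(1-t^2)}\sin\theta(t).$$
By Lyapunov's convexity theorem, there is a partition into four sets, each carrying a quarter of the integrals of $\sqrt{1-t^2}$, $t\sqrt{1-t^2}$ and $1-t^2$. Let $\theta$ equal $0,\pi/2,\pi,3\pi/2$ on these sets. The four functions are then orthonormal, and their squares sum to $4$. Place a copy on each dyadic interval of length $2^{-j}$ and take tensor products. The resulting spaces satisfy (H2) and (H3) and have a constant diagonal, so Lemma A.1 gives them the optimal rate.

## 5 A new class of wavelets: smooth kernels with constant diagonal

The remaining option is to give up locality, and this suffices.

**Theorem 5.1 (Flat wavelets).** *There is a real, even, band-limited Schwartz function $\phi_\star$, which is the orthonormal scaling function of a multiresolution analysis, such that*
$$\sum_{m\in\mathbb Z}\phi_\star(x-m)^2=1\qquad\text{for all }x.$$
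*For every $M$ divisible by $8$, the kernel (4) built from $\phi_\star$ is a projection of rank $n=M^d$ with diagonal identically $n$. For its DPP $\mathcal S$, the sample average is unbiased, and for $0<s\le1$,*
$$\mathbb E\Big|\frac1n\sum_{Y\in\mathcal S}f(Y)-\int f\Big|^2\le C_d\,[f]_s^2\,n^{-1-2s/d}.$$

The construction is that of Meyer (see [6]), except that $\widehat{\phi_\star}$ takes negative values in its transition band. As in Meyer's case, all moments of the associated wavelet vanish, and the spaces are nested along $M=8,16,32,\dots$. So smoothness and nesting are compatible with optimal equal-weight sampling.

## 6 Application: coreset construction

Let $\mathcal X=\{X_1,\dots,X_N\}$ be an i.i.d. sample from a density $\rho$ on $[0,1]^d$ that is bounded above and away from zero. Let $\mathbf Z$ be the $N\times n$ matrix with rows $\Psi(X_i)^\top/\sqrt{N\rho(X_i)}$. The pipeline of [15] produces the DPP $\mathcal S_{\rm d}$ on $\mathcal X$ whose kernel $\mathbf K$ is the projection onto the column space of $\mathbf Z$. The error of its coreset estimator is
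$$\sigma_{\rm d}^2(f)=\mathbb E\bigg[\Big|\frac1N\sum_{X_i\in\mathcal S_{\rm d}}\frac{f(X_i)}{\mathbf K_{ii}}-\frac1N\sum_{i=1}^Nf(X_i)\Big|^2\ \bigg|\ \mathcal X\bigg].$$

**Theorem 6.1 (Wavelet coresets).** *Let $f$ be bounded, and let $n\to\infty$ with $N/(n\log n)\to\infty$.*

*(i) If $\phi$ is admissible and not Haar, then $n\,\sigma_{\rm d}^2(f)\to\gamma_d\int f^2\rho^2$ in probability.*

*(ii) If $\phi=\phi_\star$ and $[f\rho]_s<\infty$ for some $s\in(0,1]$, then*
$$\sigma_{\rm d}^2(f)=O_{\mathbb P}\big(n^{-1-2s/d}+N^{-1}\log n\big).$$

Part (i) also holds for the non-periodized kernel of [15] when $f$ has compact support in $(0,1)^d$. Thus the restriction to Haar in their coreset theorem [15, Theorem 5.2] is necessary within their class, even with a known density and an arbitrarily large dataset. Part (ii) recovers the rate of that theorem with a smooth wavelet.

## 7 Discussion

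Among admissible wavelet DPPs, stratified sampling is the only one whose repulsion improves the rate of the natural unbiased estimator. Theorem 4.1 traces this to a conflict between nesting, locality and affine reproduction. Theorem 5.1 shows that replacing compact support by rapid decay removes the conflict.

Our lower bounds concern weight functions fixed before sampling. They do not cover weights computed from the whole sample, or estimators that use extra evaluations. The constant in Theorem 4.1 comes from a compactness argument and is not explicit. We leave open whether a continuous orthonormal scaling function with exponential decay can have a constant diagonal.

## A Technical appendix to wavelet DPPs

Throughout the appendices, $c$ and $C$ denote positive constants independent of the resolution and of $N$.

An admissible $\phi$ satisfies $\phi(x)=\sum_m h_m\phi(2x-m)$ with finitely many nonzero $h_m$. After an integer translation of $\phi$, we may assume that $h_m=0$ outside $\{0,\dots,L\}$ and that $h_0h_L\ne0$. Comparing the supports of the two sides shows that $\phi$ is supported in $[0,L]$. In particular $L\ge1$, and $k(x,y)=0$ when $|x-y|>L$. For admissible $\phi$, we always take $M>2L$.

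### A.1 Some technical lemmas

The first lemma is a variant of [15, Theorem 4.2] that does not require compact support.

**Lemma A.1.** *Suppose that a projection kernel of rank $n$ on the torus satisfies*
$$|K(x,y)|\le C_0\,n\big(1+n^{1/d}\operatorname{dist}(x,y)\big)^{-d-2}.$$
*Then $\operatorname{Var}[\Lambda_{\mathcal S}(f)]\le C[f]_s^2\,n^{1-2s/d}$ for $0<s\le1$, where $C$ depends only on $C_0$ and $d$.*

*Proof.* By (2), the variance is at most
$$\tfrac12C_0^2\,n^2[f]_s^2\int_{\mathbb R^d}|z|^{2s}(1+n^{1/d}|z|)^{-2d-4}\,dz.$$
Now substitute $z=n^{-1/d}z'$. ∎

**Lemma A.2.** *Let $\phi$ be admissible, and let $P_j$ be the projection with kernel $K_j$.*

*(i) $P_j$ maps every $M^{-1}\mathbb Z^d$-periodic function in $L^2$ to its mean.*

*(ii) For every $g\in L^2$, we have $\|g-P_jg\|_2^2\le2(2L)^d\,n^{-1}\operatorname{Var}[\Lambda_{\mathcal S_j}(g)]$.*

*Proof.* If $u$ is $1$-periodic, (3) gives $\int_{\mathbb R}\phi(y-m)u(y)\,dy=\int_0^1u$. A second use of (3) gives $\int k(x,y)u(y)\,dy=\int_0^1u$. The same computation with tensor products, followed by rescaling, proves (i).

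In particular $P_j1=1$, so
$$g(x)-P_jg(x)=\int K_j(x,y)\big(g(x)-g(y)\big)\,dy.$$
The integrand is supported on a set of measure at most $(2L)^d/n$. Apply Cauchy–Schwarz, integrate in $x$, and use (2). ∎

Next, put $v(x)=(\phi(x),\dots,\phi(x+L-1))^\top$ for $x\in[0,1]$, so that $\kappa=|v|^2$. As in [7], the refinement equation reads
$$v\Big(\frac{x+e}{2}\Big)=\mathbf T_e\,v(x),\qquad \mathbf T_e=(h_{2p+e-q})_{0\le p,q<L},\qquad e\in\{0,1\}.\tag{6}$$
The following fact is classical in the study of local linear independence (cf. [12]). We include its short proof.

**Lemma A.3.** *The matrices $\mathbf T_0$ and $\mathbf T_1$ are invertible.*

*Proof.* Let $h(z)=\sum_mh_mz^m$. Orthonormality gives $\sum_mh_mh_{m+2l}=2\delta_{l0}$, that is,
$$h(z)h(1/z)+h(-z)h(-1/z)=4.$$
Since also $h(0)\neq0$, the polynomials $h(z)$ and $h(-z)$ are coprime.

Suppose $\mathbf T_ey=0$, and let $y(z)=\sum_{q<L}y_qz^q$. The entries of $\mathbf T_ey$ are all the coefficients of $h(z)y(z)$ whose index has parity $e$. Hence $h(z)y(z)=\pm h(-z)y(-z)$. So $h(-z)$, which has degree $L$, divides $y(z)$. This forces $y=0$. ∎

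### A.2 Proof of Proposition 3.1

For Haar, $\kappa=1$. Conversely, suppose that $\kappa$ is constant. Since it has mean $1$, we have $|v|=1$.

For a dyadic interval $I\subset[0,1]$, let $S_I$ be the increasing affine map from $[0,1]$ onto $I$. By (6) and Lemma A.3, $v\circ S_I=\mathbf T_Iv$ for an invertible matrix $\mathbf T_I$.

Let $\mathcal Q$ be the vector space of quadratic forms $q$ on $\mathbb R^L$ such that $q\circ v$ is a.e. constant. The map $q\mapsto q\circ\mathbf T_I$ sends $\mathcal Q$ into itself and preserves the value of the constant. It is injective, hence onto. Since $|\cdot|^2\in\mathcal Q$, its preimage $|\mathbf T_I^{-1}\cdot|^2$ also lies in $\mathcal Q$, with constant $1$. There are countably many $I$, so on a set $E$ of full measure,
$$|\mathbf T_I^{-1}v(x)|=1\qquad\text{for all }I.$$

Let $W$ be the span of $v(E)$. Choosing a basis of $W$ from $v(E)$ shows that $|\mathbf T_I^{-1}y|\le C|y|$ for all $y\in W$ and all $I$. For a.e. $x,x'$, the vector $v(S_Ix)-v(S_Ix')$ lies in $W$, and $\mathbf T_I^{-1}$ maps it to $v(x)-v(x')$. Therefore
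$$\int_0^1\!\!\int_0^1|v(x)-v(x')|\,dx\,dx'\le\frac{C}{|I|^2}\int_I\int_I|v(x)-v(x')|\,dx\,dx'.$$
The right side tends to zero as $I$ shrinks to a Lebesgue point of $v$. So $v$ is constant, and $\phi=\sum_pv_p\mathbf 1_{[p,p+1)}$.

Let $p$ and $p'$ be the first and last indices of nonzero steps. If $p<p'$, then $\int\phi(x)\phi(x+p'-p)\,dx=v_pv_{p'}\neq0$, which contradicts orthonormality. So there is a single step, and $\int\phi=1$ shows that $\phi$ is Haar. ∎

### A.3 Proof of Theorem 3.2

The estimator is unbiased, so its MSE is its variance. Define
$$R(x,z)=\frac{k_d(x,x+z)^2}{\kappa_d(x)\,\kappa_d(x+z)}.$$
This function takes values in $[0,1]$, is $\mathbb Z^d$-periodic in $x$, and vanishes for $|z|_\infty>L$. Using (2) with the substitution $y=x+z/M$,
$$n\operatorname{Var}[\mathcal L_{\mathcal S_j}(f)]=\int\frac{f(x)^2}{\kappa_d(Mx)}\,dx-\int\!\!\int_{\mathbb R^d}f(x)f(x+z/M)R(Mx,z)\,dz\,dx .$$
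Translation is continuous in $L^2$, so replacing $f(x+z/M)$ by $f(x)$ changes the last term by $o(1)$.

If $u$ is bounded and periodic, then $u(M\,\cdot)$ converges weak-* to the mean of $u$. The means of $1/\kappa_d$ and of $\int R(\cdot,z)\,dz$ are $a^d$ and $b^d$. This proves the limit.

By Proposition 3.1, $\kappa$ is not constant. It has mean $1$, so the strict Jensen inequality gives $a>1$. Next take $d=1$ and $f=1$, and apply Lemma A.2 to $g(x)=1/(M\kappa(Mx))$. Part (i) gives $P_jg=a/M$, and part (ii) then gives
$$a-b=\lim_{j\to\infty}M\operatorname{Var}[\Lambda_{\mathcal S_j}(g)]\ge\frac1{4L}\int_0^1\Big(\frac1\kappa-a\Big)^2>0 .$$
Finally, $0\le b<a$ implies $a^d-b^d\ge(a-b)a^{d-1}$. ∎

### A.4 Proof of Theorem 3.3

*Lower bound.* By Proposition 3.1, $\lambda=\int_0^1\kappa(t)e^{2\pi imt}\,dt$ is nonzero for some integer $m\ne0$. The function $u(t)=1-\operatorname{Re}(e^{2\pi imt}/\lambda)$ satisfies
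$$\int_0^1u=1,\qquad\int_0^1u\kappa=0 .$$
Fix $\chi\in C_c^\infty(U)$ with $\int\chi>0$, and put $g(x)=\chi(x)u(Mx_1)$. Then $\int g\to\int\chi$ as $j\to\infty$.

Let $w\in L^2$ and write $\mathcal R=\mathcal R_{j,s}(w)$. By (5), both $c\chi$ and $cM^{-s}g$ lie in $\mathcal B_s$. Hence
$$\operatorname{Var}[\Lambda_{\mathcal S_j}(\chi w)]\le C\mathcal R,\qquad\Big|\mathbb E[\Lambda_{\mathcal S_j}(gw)]-\int g\Big|\le CM^s\sqrt{\mathcal R}.$$

The function $G(x)=u(Mx_1)K_j(x,x)$ is $M^{-1}\mathbb Z^d$-periodic with mean zero, and $\|G\|_2\le Cn$. Lemma A.2(i) gives $P_jG=0$. So by Lemma A.2(ii),
$$\big|\mathbb E[\Lambda_{\mathcal S_j}(gw)]\big|=|\langle G,\chi w\rangle|=|\langle G,\chi w-P_j(\chi w)\rangle|\le C\sqrt{n\mathcal R}.$$
Combining these bounds, $\frac12\int\chi\le C(\sqrt n+M^s)\sqrt{\mathcal R}$ for large $j$, uniformly in $w$. Since $M^s=n^{s/d}$, this is the lower bound.

*Upper bound.* With $w(x)=1/K_j(x,x)$, formula (2) bounds the MSE by $C/n$.

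With $w=1/n$, the bias is $\int f(x)(\kappa_d(Mx)-1)\,dx$. The second factor has bounded $L^2$ norm, and its Fourier frequencies lie in $M\mathbb Z^d\setminus\{0\}$. So the bias is at most $CM^{-s}\|f\|_{H^s}$ in absolute value. By Lemma A.1, the variance is at most $Cn^{-1-2\min(s,1)/d}$. This is $O(n^{-2s/d})$ when $s\le1+d/2$. Taking the better of the two weights completes the proof. ∎

## B Technical appendix to nested local spaces

### B.1 Some technical lemmas

We first describe what the spaces $V_j$ look like when one zooms in on the corner of a dyadic cube. Fix $m\in\mathbb N$ and $A'\ge1$, and put $Q_i=(0,2^{-i})^d$.

A *chain* is a sequence $(\mathbf G_i,\mathbf B_i,c_i)_{i\ge0}$. Here $\mathbf G_i$ is a measurable map from $Q_i$ to the positive semidefinite $m\times m$ matrices, $\mathbf B_i\in\mathbb R^{m\times m}$, and $c_i\in\mathbb R^m$. We require that $\operatorname{tr}\mathbf G_i$, $\|\mathbf B_i\|_{\rm op}$ and $|c_i|$ are at most $A'$, and that
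$$\mathbf G_i=\mathbf B_i\mathbf G_{i+1}\mathbf B_i^\top\ \text{ on }Q_{i+1},\qquad c_i^\top\mathbf G_i(x)\,c_i=4^ix_1^2\ \text{ on }Q_i.\tag{7}$$
An index $i$ is *flat* if $\operatorname{tr}\mathbf G_i=1$ on $Q_i$.

**Lemma B.1.** *A chain has only finitely many flat indices.*

*Proof.* Suppose that it has infinitely many.

*Step 1: the ranks stabilize.* For $l\ge i$, put $\mathbf S_{i,l}=\int_{Q_l}\mathbf G_i$. Its rank is non-increasing in $l$, so it equals some $r_i$ for all large $l$. For $p<i\le l$, (7) gives
$$\mathbf S_{p,l}=\mathbf B\,\mathbf S_{i,l}\,\mathbf B^\top,\qquad\mathbf B=\mathbf B_p\cdots\mathbf B_{i-1}.$$
Hence $r_p\le r_i\le m$. We may therefore fix a flat index $p$ such that $r_i=r_p$ for all $i\ge p$.

*Step 2: the linear relations stabilize.* Let $\mathcal U\subset L^\infty(Q_p)$ be the span of the entries of $\mathbf G_p$. It contains $1$, because $p$ is flat, and it contains $x_1^2$, by (7). The subspaces of $\mathcal U$ consisting of the functions that vanish on $Q_l$ increase with $l$. Since $\mathcal U$ is finite-dimensional, there is $q\ge p$ such that
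$$\text{every }u\in\mathcal U\text{ that vanishes on some }Q_l\text{ vanishes on }Q_q.\tag{8}$$

*Step 3: flatness extends to $Q_q$.* Let $i>p$ be flat. Choose $l\ge i$ so large that $\mathbf S_{p,l}$ and $\mathbf S_{i,l}$ both have rank $r_p$. Then $\mathbf B$ is injective on the range of $\mathbf S_{i,l}$, so there is a matrix $\mathbf R$ such that $\mathbf R\mathbf B$ is the identity on that range.

By positivity, each vector in the kernel of $\mathbf S_{i,l}$ is annihilated by $\mathbf G_i(x)$ for a.e. $x\in Q_l$. So the range of $\mathbf G_i(x)$ lies in that of $\mathbf S_{i,l}$, and on $Q_l$,
$$\mathbf G_i=\mathbf R\mathbf B\,\mathbf G_i\,\mathbf B^\top\mathbf R^\top=\mathbf R\,\mathbf G_p\,\mathbf R^\top.$$

The function $\widetilde{\mathbf G}=\mathbf R\mathbf G_p\mathbf R^\top$ is defined and positive semidefinite on all of $Q_p$. Both $\operatorname{tr}\widetilde{\mathbf G}-1$ and $c_i^\top\widetilde{\mathbf G}c_i-4^ix_1^2$ belong to $\mathcal U$ and vanish on $Q_l$. By (8), they vanish on $Q_q$. Thus, on $Q_q$,
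$$4^ix_1^2=c_i^\top\widetilde{\mathbf G}(x)\,c_i\le|c_i|^2\operatorname{tr}\widetilde{\mathbf G}(x)\le A'^2 .$$
So $2^{i-q}\le A'$ for every flat $i>p$, which is a contradiction. ∎

We now make this statement stable. For each $i$, fix functions $\tau_{i,1},\tau_{i,2},\ldots\in C_c^\infty(Q_i)$, bounded by $1$, whose span is dense in $L^1(Q_i)$. Call a set $I\subset\{0,\dots,J-1\}$ *$\delta$-dense* if $|I\cap[0,t)|\ge\delta t$ for $t=1,\dots,J$.

**Lemma B.2.** *There is an integer $J=J(m,A',d,\delta)$ with the following property. For every chain and every $\delta$-dense $I\subset\{0,\dots,J-1\}$, there are $i\in I$ and $r\le J$ such that*
$$\Big|\int\tau_{i,r}\,(\operatorname{tr}\mathbf G_i-1)\Big|\ge\frac1J .$$

*Proof.* Otherwise, for each $J$ choose a chain and a set $I_J$ for which the conclusion fails. By a diagonal argument, pass to a subsequence along which, for every $i$, the functions $\mathbf G_i$ converge weak-* in $L^\infty(Q_i)$, while $\mathbf B_i$, $c_i$ and $\mathbf 1_{I_J}(i)$ converge.

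Positivity, the bounds and the identities (7) all pass to the limit, so the limit is a chain. The limiting set $I$ satisfies $|I\cap[0,t)|\ge\delta t$ for all integers $t\ge1$, so it is infinite. For $i\in I$, the limiting chain satisfies $\int\tau_{i,r}(\operatorname{tr}\mathbf G_i-1)=0$ for every $r$, so $i$ is flat. This contradicts Lemma B.1. ∎

**Lemma B.3.** *Assume (H1)–(H3). There are constants $J$ and $(C_\alpha)$, depending only on $A,d,\delta$, with the following property. Let $D\subset U$ be a dyadic cube, and let $w_\ell\in L^2$ satisfy $A^{-1}\le2^{d\ell}w_\ell\le A$ on $D$ for all $\ell\ge j_0$. Then, for all $\ell$ outside a set of upper density at most $\delta$, there is $g\in C_c^\infty(D)$ with $|g|\le1$ and $\|\partial^\alpha g\|_\infty\le C_\alpha2^{\ell|\alpha|}$ such that*
$$\frac{|D|}{J^3}\le\Big(2A|D|\,2^{d\ell}\operatorname{Var}[\Lambda_{\mathcal S_\ell}(w_\ell)]\Big)^{1/2}+\Big|\int g(x)\big(w_\ell(x)K_\ell(x,x)-1\big)\,dx\Big|.\tag{9}$$

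*Proof.* Clipping $w_\ell$ to the interval $[A^{-1}2^{-d\ell},A2^{-d\ell}]$ does not change it on $D$. By (2), it does not increase the variance either. We may therefore assume that the bounds on $w_\ell$ hold everywhere.

*Step 1: a sum of squares.* Let $\Psi_\ell$ be an orthonormal basis of $V_\ell$, and put
$$\mathbf W_\ell=\int w_\ell\,\Psi_\ell\Psi_\ell^\top,\qquad u_\ell=\mathbf W_\ell^{1/2}\Psi_\ell .$$
The eigenvalues of $\mathbf W_\ell$ lie in $[A^{-1}2^{-d\ell},A2^{-d\ell}]$. Moreover,
$$|u_\ell(x)|^2-w_\ell(x)K_\ell(x,x)=\int\big(w_\ell(y)-w_\ell(x)\big)K_\ell(x,y)^2\,dy .$$
We have $\int K_\ell(x,y)^2\,dy=K_\ell(x,x)\le A2^{d\ell}$. So Cauchy–Schwarz and (2) give
$$\int\big(|u_\ell(x)|^2-w_\ell(x)K_\ell(x,x)\big)^2\,dx\le2A\,2^{d\ell}\operatorname{Var}[\Lambda_{\mathcal S_\ell}(w_\ell)].\tag{10}$$

*Step 2: each cube yields a chain.* Let $Q=z+2^{-j}Q_0\subset D$ be a dyadic cube with $j\ge j_0$. For $i\ge0$, write $\ell=j+i$ and $Q^{(i)}=z+2^{-j}Q_i$. This is a dyadic cube of side $2^{-\ell}$. The hypotheses give three facts.

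- By (H1), $\Psi_\ell=\mathbf O_\ell\Psi_{\ell+1}$, where $\mathbf O_\ell$ has orthonormal rows. So $u_\ell=\mathbf E_\ell u_{\ell+1}$, where $\mathbf E_\ell=\mathbf W_\ell^{1/2}\mathbf O_\ell\mathbf W_{\ell+1}^{-1/2}$ has norm at most $2^{d/2}A$.
- By (H2), $|u_\ell|^2\le A^2$. On $Q^{(i)}$, the values of $u_\ell$ lie in a subspace of dimension at most $m=\lfloor A\rfloor$. Choose a partial isometry $\Pi_i:\mathbb R^{n_\ell}\to\mathbb R^m$ such that $\Pi_i^\top\Pi_iu_\ell=u_\ell$ on $Q^{(i)}$.
- By (H3), $2^\ell(x_1-z_1)=e^\top\Psi_\ell(x)$ on $Q^{(i)}$ for some vector $e$ with $|e|^2\le A2^{-d\ell}$. This equals $\tilde c_i^\top u_\ell(x)$, where $\tilde c_i=\mathbf W_\ell^{-1/2}e$ has norm at most $A$.

For $y\in Q_i$, define
$$\mathbf G_i(y)=\Pi_i\,(u_\ell u_\ell^\top)(z+2^{-j}y)\,\Pi_i^\top,\qquad\mathbf B_i=\Pi_i\mathbf E_\ell\Pi_{i+1}^\top,\qquad c_i=\Pi_i\tilde c_i .$$
The three facts show that this is a chain with $A'=2^{d/2}A^2$. Its trace is $\operatorname{tr}\mathbf G_i(y)=|u_\ell(z+2^{-j}y)|^2$.

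*Step 3: a test function.* Let $J$ be given by Lemma B.2, and put $C_\alpha=\max_{i<J,\,r\le J}\|\partial^\alpha\tau_{i,r}\|_\infty$. Let $\mathcal E$ be the set of levels $\ell$ for which no suitable $g$ exists. Suppose that its upper density exceeds $\delta$.

Then there are arbitrarily large $j$ for which $I=(\mathcal E-j)\cap[0,J)$ is $\delta$-dense. Otherwise a tail of $\mathbb N$ could be cut into consecutive intervals of length at most $J$, in each of which $\mathcal E$ has proportion less than $\delta$. Fix such a $j\ge j_0$, with $2^{-j}$ at most the side of $D$.

Apply Lemma B.2 to the chain of each dyadic cube $Q\subset D$ of side $2^{-j}$. There are at most $J^2$ pairs $(i,r)$, so one pair works for at least a fraction $J^{-2}$ of these cubes. On each of those cubes put $g(x)=\pm\tau_{i,r}(2^j(x-z))$, with the sign that makes its integral against $|u_{j+i}|^2-1$ positive. Put $g=0$ elsewhere.

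With $\ell=j+i\in\mathcal E$, the function $g$ satisfies the required bounds, and
$$\int g\,\big(|u_\ell|^2-1\big)\ge J^{-3}|D|.$$
Together with (10) and $\|g\|_2^2\le|D|$, this gives (9). That contradicts $\ell\in\mathcal E$. ∎

### B.2 Proof of Theorem 4.1

(i) After multiplying $f$ by a constant, we may assume that $f(x_0)=1$ for some $x_0\in U$. Let $J$ be given by Lemma B.3 with $2A$ in place of $A$. Choose a dyadic cube $D\subset U$ on which $|f-1|\le J^{-3}/2$.

Put $w_\ell(x)=f(x)/K_\ell(x,x)$ on $U$, and $w_\ell=0$ elsewhere. Then $(2A)^{-1}\le2^{d\ell}w_\ell\le2A$ on $D$, and $\Lambda_{\mathcal S_\ell}(w_\ell)=\mathcal L_{\mathcal S_\ell}(f)$. The last term in (9) is at most $J^{-3}|D|/2$. Outside the exceptional set of levels, we obtain
$$2^{d\ell}\operatorname{Var}[\mathcal L_{\mathcal S_\ell}(f)]\ge\frac{|D|}{16AJ^6}.$$
Since $n_\ell\asymp2^{d\ell}$, this proves (i).

(ii) Fix a dyadic cube $D$ whose closure lies in $U$, and a function $\chi\in C_c^\infty(U)$ equal to $1$ on $D$. Apply Lemma B.3 to the functions $\chi w_\ell$.

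The variance in (9) is then at most $C\mathcal R_{\ell,s}(w_\ell)$. The last term in (9) is the absolute bias of $\Lambda_{\mathcal S_\ell}(gw_\ell)$, which by (5) is at most $C2^{s\ell}\mathcal R_{\ell,s}(w_\ell)^{1/2}$. So, outside the exceptional set,
$$c\le\big(2^{d\ell/2}+2^{s\ell}\big)\,\mathcal R_{\ell,s}(w_\ell)^{1/2}.$$
This proves (ii). ∎

## C Technical appendix to flat wavelets and coresets

### C.1 Proof of Theorem 5.1

We use the convention $\widehat\phi(\xi)=\int\phi(x)e^{-2\pi i\xi x}\,dx$.

*Construction.* Let $\vartheta_0$ be smooth, odd and non-decreasing, with $\vartheta_0(t)=\pi/4$ for $t\ge1/24$. The function $\beta=\cos2\vartheta_0$ is even, takes values in $[0,1]$, and is supported in $[-1/24,1/24]$. Put
$$\vartheta(t)=\vartheta_0(t)+\tfrac12\arcsin\big(\tfrac12\beta(t-\tfrac18)\big)-\tfrac12\arcsin\big(\tfrac12\beta(t+\tfrac18)\big).$$
This function is smooth and odd, and it equals $\pi/4$ for $t\ge1/6$. The functions $\beta(t)$ and $\beta(t\pm\frac18)$ have disjoint supports. Since $\cos(\pi/2+\arcsin y)=-y$, we get
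$$\cos2\vartheta(t)=\beta(t)-\tfrac12\beta(t-\tfrac18)-\tfrac12\beta(t+\tfrac18).\tag{11}$$

Define
$$\widehat{\phi_\star}(\xi)=\cos\big(\tfrac\pi4+\vartheta(|\xi|-\tfrac12)\big).$$
This function is real, even and smooth. It equals $1$ for $|\xi|\le1/3$ and $0$ for $|\xi|\ge2/3$. So $\phi_\star$ is a real, even, band-limited Schwartz function. Because $\vartheta$ is odd,
$$\sum_{l\in\mathbb Z}\widehat{\phi_\star}(\xi+l)^2=1,\qquad 2\,\widehat{\phi_\star}(\xi)\,\widehat{\phi_\star}(\xi-1)=\cos2\vartheta(\xi-\tfrac12).\tag{12}$$

*Multiresolution.* The first identity in (12) says that the integer translates of $\phi_\star$ are orthonormal. The support properties give $\widehat{\phi_\star}(2\xi)=m_0(\xi)\widehat{\phi_\star}(\xi)$, where $m_0(\xi)=\sum_l\widehat{\phi_\star}(2\xi+2l)$ is smooth and $1$-periodic. So $\phi_\star$ is refinable.

A refinable function with orthonormal translates generates a multiresolution analysis if its Fourier transform is bounded, continuous and nonzero at the origin [6, Section 5.3]. This applies to $\phi_\star$.

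*The diagonal.* By tensorization, it suffices to take $d=1$. The kernel (4) is that of the $M$ periodized translates
$$\varphi_r(x)=M^{-1/2}\sum_{p\in\mathbb Z}\widehat{\phi_\star}(p/M)\,e^{2\pi ip(x-r/M)},\qquad0\le r<M.$$
They are orthonormal by (12). In $\sum_r|\varphi_r(x)|^2$, only pairs of frequencies congruent modulo $M$ survive. By the support of $\widehat{\phi_\star}$, their difference is $0$ or $\pm M$. Hence (12) gives
$$K(x,x)=M+\cos(2\pi Mx)\sum_{p\in\mathbb Z}\cos2\vartheta\Big(\frac pM-\frac12\Big).$$
If $8$ divides $M$, the grid $M^{-1}\mathbb Z-\frac12$ is invariant under translation by $1/8$. The sum then vanishes by (11), so $K(x,x)=M$. In the same way, Poisson summation gives
$$\sum_m\phi_\star(x-m)^2=1+\cos(2\pi x)\int_{\mathbb R}\cos2\vartheta(t)\,dt=1.$$

*The variance.* Since $\phi_\star$ is Schwartz, $|k_d(x,y)|\le C(1+|x-y|)^{-d-2}$. Summing over $l$ in (4) gives the hypothesis of Lemma A.1. The diagonal equals $n$, so $\Lambda_{\mathcal S}(f)/n$ is unbiased, and that lemma gives the stated MSE. ∎

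### C.2 Proof of Theorem 6.1

We refine the comparison in [15, Appendix A], so that no constant factor is lost. We use two standard results.

- *Matrix Chernoff bound* [16]. Consider independent positive semidefinite $n\times n$ matrices of norm at most $r$, whose sum has mean $\mathbf I$. For $0<t\le1$, the sum differs from $\mathbf I$ by more than $t$ in operator norm with probability at most $2ne^{-t^2/(3r)}$.
- *Hoeffding's variance bound* [14]. A U-statistic of $N$ i.i.d. points with symmetric kernel $H(x,y)$ has variance at most $2\operatorname{Var}[H(X_1,X_2)]/N$.

**Lemma C.1.** *Let $f$ be bounded. Consider projection kernels of rank $n\to\infty$ such that $K(x,x)\le Cn$ everywhere and $K(x,x)\ge cn$ wherever $f\ne0$. Let $\sigma_{\rm c}^2=\operatorname{Var}[\mathcal L_{\mathcal S}(f\rho)]$ be the variance under the continuous DPP. If $N/(n\log n)\to\infty$, then*
$$|\sigma_{\rm d}(f)-\sigma_{\rm c}|=O_{\mathbb P}\Big(\sqrt{N^{-1}\log n}\Big).$$

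*Proof.* Ratios with numerator $f=0$ are read as zero. Put $\eta=\|\mathbf Z^\top\mathbf Z-\mathbf I\|_{\rm op}$. The rows of $\mathbf Z$ are independent with squared norm at most $Cn/N$, and $\mathbb E[\mathbf Z^\top\mathbf Z]=\mathbf I$. The matrix Chernoff bound gives $\eta=O_{\mathbb P}(\sqrt{n\log n/N})$. In particular, we may work on the event $\eta\le1/2$.

On this event, $\mathbf L=\mathbf Z\mathbf Z^\top$ has the same range as $\mathbf K$, and its $n$ nonzero eigenvalues lie in $[1-\eta,1+\eta]$. Hence
$$\|\mathbf K\|_{\rm F}=\sqrt n,\qquad\|\mathbf K-\mathbf L\|_{\rm F}\le\eta\sqrt n,\qquad|\mathbf L_{ii}-\mathbf K_{ii}|\le\eta\,\mathbf K_{ii}.$$

For $y\in\mathbb R^N$ and an $N\times N$ matrix $\mathbf A$, put
$$\mathcal D(y,\mathbf A)=\Big(\frac12\sum_{i,l}(y_i-y_l)^2\mathbf A_{il}^2\Big)^{1/2}.$$
This is a seminorm in each argument, and it is at most $\sqrt2\,\|y\|_\infty\|\mathbf A\|_{\rm F}$. By (2), $\sigma_{\rm d}(f)=\mathcal D(y,\mathbf K)$ with $y_i=f(X_i)/(N\mathbf K_{ii})$.

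Let $g(x)=f(x)\rho(x)/K(x,x)$, so that $|g|\le C/n$. Put $y_i'=f(X_i)/(N\mathbf L_{ii})=g(X_i)$. Then $|y_i-y_i'|\le\eta|y_i'|\le C\eta/n$. With $F=\mathcal D(y',\mathbf L)^2$, we obtain
$$|\sigma_{\rm d}(f)-\sqrt F|\le\mathcal D(y-y',\mathbf K)+\mathcal D(y',\mathbf K-\mathbf L)\le\frac{C\eta}{\sqrt n}=O_{\mathbb P}\Big(\sqrt{N^{-1}\log n}\Big).$$

It remains to compare $\sqrt F$ with $\sigma_{\rm c}$. We have
$$F=\frac1{N^2}\sum_{i\ne l}H(X_i,X_l),\qquad H(x,x')=\frac{(g(x)-g(x'))^2K(x,x')^2}{2\rho(x)\rho(x')}.$$
Here $0\le H\le C$, and $\mathbb E[H(X_1,X_2)]=\sigma_{\rm c}^2$ by (2). So $\mathbb EF=(1-1/N)\sigma_{\rm c}^2$ and $\mathbb E[H^2]\le C\sigma_{\rm c}^2$. Hoeffding's bound then gives $\mathbb E(F-\sigma_{\rm c}^2)^2\le C\sigma_{\rm c}^2/N$.

If $\sigma_{\rm c}=0$, then $F=0$ almost surely. Otherwise $|\sqrt F-\sigma_{\rm c}|\le|F-\sigma_{\rm c}^2|/\sigma_{\rm c}$, so $\mathbb E(\sqrt F-\sigma_{\rm c})^2\le C/N$. ∎

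*End of proof of Theorem 6.1.* Lemma C.1 applies to all the kernels in Section 6. For admissible $\phi$, this is because $\kappa$ is bounded above and away from zero. For $\phi_\star$, the diagonal equals $n$.

In case (i), Theorem 3.2 gives $n\sigma_{\rm c}^2\to\gamma_d\int f^2\rho^2$, and Lemma C.1 gives $\sqrt n\,|\sigma_{\rm d}(f)-\sigma_{\rm c}|\to0$ in probability. In case (ii), Theorem 5.1 gives $\sigma_{\rm c}^2\le C[f\rho]_s^2\,n^{-1-2s/d}$, and Lemma C.1 gives the stated bound. ∎
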